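\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Optimal Rates for Kernel Ridge Regression\\
under a Fourier Capacity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Talwai and Simchi-Levi gave nearly matching upper and lower rates for misspecified kernel ridge regression in Hilbert scales, replacing eigenvalue decay by a condition on the Fourier transform of the kernel. We give a short proof of both bounds. One finite-dimensional trace computation supplies the spectral information, and shows that the hypotheses force the eigenfunction growth profile to be almost linear. The upper bound then reduces to the law of large numbers for a single random vector, and the lower bound to the inequalities of Hoeffding and Cauchy--Schwarz. Both hold with fixed constants and probability tending to one. We also show that a monotonicity property taken for granted in the original upper bound cannot be omitted.
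\end{abstract}

\section{Introduction}

Let $D=\{(X_i,Y_i)\}_{i=1}^n$ be independent draws from a law $P$ on $\XX\times\R$, with
\begin{equation}
Y=f^*(X)+\zeta,\qquad \E[\zeta\mid X]=0,\qquad X\sim\nu .
\end{equation}
Given a reproducing kernel Hilbert space $\HH_K$, ridge regression estimates $f^*$ by
\begin{equation}
f_{D,\lambda}=\arg\min_{f\in\HH_K}\ \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\|f\|_K^2 ,
\end{equation}
and its error is measured in $L^2(\nu)$.

Optimal rates for this estimator are usually derived from an assumed decay of the Mercer eigenvalues \cite{CD,FS,ZLLL}. Talwai and Simchi-Levi \cite{TS} start instead from a \emph{Fourier capacity condition}, and allow $f^*\notin\HH_K$. Their main result is an upper bound \cite[Theorem 5]{TS} together with a minimax lower bound \cite[Theorem 7]{TS}. Their proof estimates the spectrum through Gelfand widths, an interpolation inequality and bounds for Gram matrices. It then adapts the scheme of \cite{FS}, which needs the effective dimension, a uniform bias bound, operator concentration, a packing and a multiple testing theorem.

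We prove both theorems without these tools. The main observation is that a trace count bounds the eigenvalues from below for \emph{every} design density. Under the capacity condition, this forces the growth profile $s$ of the eigenfunctions to satisfy $s(j)=j^{1+o(1)}$. The crude bound on point evaluations is then already good enough for the upper rate. The same count shows that a full hypercube of regression functions is admissible for the lower rate.

Appendices \ref{app:spec}--\ref{app:lower} contain the whole proof. Appendix \ref{app:aux} examines the hypotheses and is not used in it.

\section{Preliminaries}

We keep the standing conventions of \cite{TS}: $\XX\subset\R^d$, the marginal $\nu$ has a Lebesgue density $w$ \cite[Remark 2]{TS}, and $\HH_K$ is separable and embeds injectively in $L^2(\nu)$.

\subsection{Hilbert Scales}

Let $\mu_1\ge\mu_2\ge\dots>0$ be the nonzero eigenvalues of $T_\nu f=\int K(\cdot,y)f(y)\,d\nu(y)$. Let $e_j\in\HH_K$ be corresponding eigenfunctions, orthonormal in $L^2(\nu)$, and put $E_j=\operatorname{span}(e_1,\dots,e_j)$. An \emph{index function} $\phi$ is continuous and nondecreasing, and vanishes exactly at $0$. The space $\HH^\phi$ consists of the series $f=\sum_j a_je_j$ with
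\[
\|f\|_\phi^2=\sum_j a_j^2/\phi(\mu_j)<\infty .
\]
The choice $\phi(t)=t$ gives $\HH_K$.

\begin{remark}[Notation]
We write $\|\cdot\|_2$ for the norm of $L^2(\nu)$, $\|\cdot\|_\infty$ for that of $L^\infty(\XX)$, and $\E_D$ for the sample mean. The symbol $h^{-1}$ denotes the generalized inverse of $h$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the problem parameters and on the exponents $\epsilon,\eta$. They never depend on $n$, $j$, $\lambda$ or the confidence level.
\end{remark}

A positive nondecreasing function $h$ is $\Delta_2$ if $D_1h(t)\le h(2t)\le D_2h(t)$ for all $t>0$, with $D_1,D_2>1$. Iterating gives $0<a\le b$ such that
\begin{equation}\label{eq:power}
u^a\lesssim h(ut)/h(t)\lesssim u^b\qquad(u\ge1,\ t>0).
\end{equation}
In particular, $h(t)\lesssim h(t')$ is equivalent to $t\lesssim t'$.

\subsection{Assumptions}

Fix index functions $\phi$ and $\psi$. The hypotheses of \cite{TS}, in their original order, are as follows.

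\begin{assumption}\label{A1}
The embeddings $\HH_K\hookrightarrow\HH^\phi\hookrightarrow\HH^\psi$ are compact, and so is $\HH^{\psi^{1+\eta}}\hookrightarrow L^\infty(\XX)$ for every $\eta>0$.
\end{assumption}
\begin{assumption}\label{A2}
The functions $t/\phi(t)$ and $\phi(t)/\psi(t)$ are nondecreasing, $t/\psi(t)$ is concave, and $\phi,\psi$ are $\Delta_2$.
\end{assumption}
\begin{assumption}\label{A3}
$f^*\in\HH^\phi$.
\end{assumption}
\begin{assumption}\label{A4}
$\sup\{\|f\|_\infty^2:f\in E_j,\ \|f\|_2=1\}\asymp s(j)$, where $s$ is increasing and $\Delta_2$.
\end{assumption}
\begin{assumption}\label{A5}
For some $\sigma,L>0$ and all integers $p\ge2$, $\E[|\zeta|^p\mid X]\le\frac12p!\,\sigma^2L^{p-2}$ almost surely.
\end{assumption}
\begin{assumption}\label{A6}
$\XX$ is connected and bounded, and its $j$th entropy number is of order $j^{-1/d}$.
\end{assumption}
\begin{assumption}\label{A7}
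$K(x,y)=\kappa(|x-y|)=\int_{\R^d}F(|\xi|)e^{2\pi i\xi\cdot(x-y)}d\xi$, with $\kappa\in L^1(\R)$ strictly positive definite. The Fourier transform $F$ is continuous and nonincreasing, with finite extension indices $\alpha_F,\beta_F$.
\end{assumption}
\begin{assumption}\label{A8}
$\psi\big(tF(t^{1/d})/s(t)\big)\asymp1/s(t)$ as $t\to\infty$.
\end{assumption}

Here $\alpha_F$ and $\beta_F$ are the limits of $\log\big(\sup_{u>1}F(ut)/F(u)\big)/\log t$ as $t\to0$ and $t\to\infty$. Their finiteness gives $F>0$ and $F(2t)\gtrsim F(t)$, so the normalization of the Fourier transform is immaterial. We fix $a,b$ so that \eqref{eq:power} holds for $\phi$, $\psi$ and $s$. Our proof does not use Assumption \ref{A6}, the concavity, or the compactness of the embeddings.

In \cite{TS}, Assumption \ref{A2} is understood to persist when $\psi$ is replaced by $\psi^{1+\epsilon}$ with $\epsilon$ small; see the proofs of Lemmas B.2, C.1, E.1 and E.2 there. In particular, $f^*$ is bounded in that paper. We need only a weaker property, and only for the upper bound. It says that $t/\psi(t)^{1+\epsilon_0}$ is nondecreasing near $0$, up to a constant, for some $\epsilon_0>0$:
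\begin{equation}\label{eq:star}
\big(\psi(u)/\psi(t)\big)^{1+\epsilon_0}\lesssim u/t\qquad\text{for all sufficiently small }0<t\le u. \tag{$*$}
\end{equation}
We display it because it is not a formal consequence of the listed assumptions. It is automatic when $\beta_F<-d$, as for Mat\'ern kernels (Lemma \ref{lem:auto}). If it is dropped altogether, the upper bound of \cite{TS} is false (Lemma \ref{lem:counter}).

The Fourier assumptions enter our proof through one lemma.

\begin{lemma}\label{lem:spec}
Assumption \ref{A7} implies $\mu_j\gtrsim F(j^{1/d})$. If Assumptions \ref{A1}, \ref{A2}, \ref{A4} and \ref{A8} also hold, then for every $\eta>0$,
\begin{equation}\label{eq:spec}
\psi(\mu_j)\gtrsim 1/s(j)\qquad\text{and}\qquad s^{-1}(y)\gtrsim y^{1-\eta}\quad(y\ge1).
\end{equation}
\end{lemma}

The example with $s(j)\asymp j^{2k+1}$ in \cite[Lemma 1]{TS} does not conflict with this, since it is set on the circle and postulates polynomial eigenfunctions.

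\subsubsection{Related Work}

The closest arguments are those of \cite{TS} and of Fischer and Steinwart \cite{FS}; see \cite{ZLLL} for unbounded targets. The elementary analysis of Mourtada and Rosasco \cite{MR} also avoids operator concentration. It gives bounds in expectation that are sharp for $n\lambda\gtrsim1$, a restriction that can fail here.

The devices we use are known. The estimate $\mu_j\gtrsim F(j^{1/d})$ is a one-sided form of Widom's asymptotics \cite{Widom}, and counting the eigenvalues of a concentration operator by traces goes back to Landau \cite{Landau}. The penalized inner product below comes from the theory of equivalent kernels \cite{EL,YBP}. Controlling the empirical covariance in Hilbert--Schmidt norm is as in Caponnetto and De Vito \cite{CD}. The lower bound combines a second-moment change of measure \cite{CGZ,VJ} with the use of small-ball probabilities in place of packings \cite{CGZ,DW}.

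Our contribution is the second estimate in \eqref{eq:spec} and the shortcut it permits. The direct proof of the first estimate also repairs a step in \cite[Corollary C.2.1]{TS}, where the inverses of $t/\psi$ and $t/\psi^{1+\epsilon}$ are compared in the wrong direction.

\subsection{Results}

For $\epsilon\ge0$, the regularization schedule of \cite{TS} is
\[
\lambda_{n,\epsilon}=(\phi/m_\epsilon)^{-1}(1/n),\qquad\text{where } m_\epsilon(\lambda)=s^{-1}\big(\psi(\lambda)^{-1-\epsilon}\big).
\]
By \eqref{eq:power}, any $\lambda\asymp\lambda_{n,\epsilon}$ tends to $0$ and satisfies
\begin{equation}\label{eq:balance}
\phi(\lambda)\asymp\phi(\lambda_{n,\epsilon}),\qquad n\phi(\lambda)\asymp m_\epsilon(\lambda),\qquad\psi(\lambda)\lesssim n^{-c}.
\end{equation}
The last bound holds because $n\lesssim\lambda^{-C}$ and $\psi(\lambda)\lesssim\lambda^a$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{A1}--\ref{A8} and \eqref{eq:star} hold. Let $\epsilon>0$ and $\lambda_n\asymp\lambda_{n,\epsilon}$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$,
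\begin{equation}\label{eq:upper}
\|f_{D,\lambda_n}-f^*\|_2\le(1+\|f^*\|_\phi)\sqrt{\phi(\lambda_n)}
\end{equation}
with probability at least $1-n^{-c}$. If $f^*$ is bounded, as in \cite{TS}, the probability is at least $1-2e^{-n^c}$.
\end{theorem}

Theorem 5 of \cite{TS} asserts, for large $n$, an error $\lesssim\log(1/\delta)\sqrt{\phi(\lambda_{n,\epsilon})}$ with probability $1-2\delta$. For every $\delta<1/2$ this follows from \eqref{eq:upper}, even without the logarithmic factor. For bounded $f^*$, the required sample size is a power of $\log(1/\delta)$, as it is in the original proof (see also Remark \ref{rem:range}).

Theorem \ref{thm:upper} rests on a deterministic statement. Let $H$ be the space $\HH_K$ with the equivalent norm
\[
\|f\|_H^2=\|f\|_2^2+\lambda\|f\|_K^2 ,
\]
and let $k_x\in H$ represent evaluation at $x$. Let $f_\lambda$ minimize $\|f-f^*\|_2^2+\lambda\|f\|_K^2$. Define the random vector
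\[
W=\Big(\frac{(Y-f_\lambda(X))\,k_X}{\sqrt{\phi(\lambda)}},\ k_X\otimes k_X\Big)
\]
in the Hilbert space $H\oplus(H\otimes H)$.

\begin{lemma}\label{lem:det}
Under Assumptions \ref{A2} and \ref{A3}, if $\|\E_DW-\E W\|\le\frac12$, then
$\|f_{D,\lambda}-f^*\|_2\le(1+\|f^*\|_\phi)\sqrt{\phi(\lambda)}$.
\end{lemma}

We turn to optimality. The hard distribution is chosen after the algorithm, as in the proof of \cite[Theorem 7]{TS}. This order is forced, since an algorithm may always output one fixed function.

\begin{theorem}\label{thm:lower}
Suppose Assumptions \ref{A1}, \ref{A2}, \ref{A4}, \ref{A7} and \ref{A8} hold, and let $B_\phi,B_\infty,\sigma,L>0$. There are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every measurable algorithm $D\mapsto f_D$, some $P$ with marginal $\nu$ satisfies Assumption \ref{A5}, $\|f_P^*\|_\phi\le B_\phi$, $\|f_P^*\|_\infty\le B_\infty$, and
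\[
P^n\Big(\|f_D-f_P^*\|_2\ge c\sqrt{\phi(\lambda_{n,0})}\Big)\ge1-e^{-m/8},\qquad m=\lceil m_0(\lambda_{n,0})\rceil .
\]
\end{theorem}

Theorem 7 of \cite{TS} asserts an error $\gtrsim\sqrt{\tau\phi(\lambda_{n,0})}$ with probability $1-C\tau C_1^{\log\tau}$, where $C_1>1$ and $\tau$ is small enough for this to be positive. Since $m\to\infty$, Theorem \ref{thm:lower} gives this for each such $\tau$ and all large $n$.

\section{Conclusion}

Both rates of \cite{TS} follow from the fact that a design with a density cannot push the Mercer spectrum below the order of the Fourier spectrum. The same fact shows that, on $\R^d$, the Fourier capacity condition covers only almost linear profiles $s$. Designs with polynomially faster eigenfunction growth will need a different condition.

\appendix

\section{Proof of Lemma \ref{lem:spec}}\label{app:spec}

\begin{proof}
We may use complex scalars, which does not change the eigenvalues. Let $\chi(x)=\prod_{i=1}^d\frac{\sin\pi x_i}{\pi x_i}$, and let $V$ be the span of the $\ell^d$ functions
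\[
\chi(x)e^{2\pi ik\cdot x},\qquad k\in\{0,\dots,\ell-1\}^d .
\]
Their Fourier transforms are indicators of disjoint unit cubes inside $\{|\xi|\le\sqrt d\,\ell\}$, so they are orthonormal in $L^2(\R^d)$. Since $x\mapsto\sqrt{F(|\xi|)}\,e^{-2\pi i\xi\cdot x}$ is a feature map for $K$, each $f\in V$ restricts to an element of $\HH_K$ with
\[
\|f\|_K^2\le\int\frac{|\hat f(\xi)|^2}{F(|\xi|)}\,d\xi\le\frac{\|f\|_{L^2(\R^d)}^2}{F(\sqrt d\,\ell)} .
\]

Put $2\gamma=\int_\XX\chi^2\min(w,1)\,dx>0$. On $V$, the quadratic form $\int_\XX|f|^2\min(w,1)\,dx$ has $\ell^d$ eigenvalues in $[0,1]$, and its trace is $2\gamma\ell^d$. So at least $\gamma\ell^d$ of these eigenvalues are at least $\gamma$. On the span of their eigenvectors,
\[
\|f\|_2^2\ge\gamma\|f\|_{L^2(\R^d)}^2\ge\gamma F(\sqrt d\,\ell)\,\|f\|_K^2 .
\]
The first inequality shows that restriction to $\XX$ is injective on this span. The min--max principle now gives $\mu_j\ge\gamma F(\sqrt d\,\ell)$ for $j\le\gamma\ell^d$. Taking $\ell=\lceil(j/\gamma)^{1/d}\rceil$ and using $F(2t)\gtrsim F(t)$, we get $\mu_j\gtrsim F(j^{1/d})$.

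Next let $\rho=s(j)/j$. Assumption \ref{A4} gives $\sum_{i\le j}e_i(x)^2\lesssim s(j)$ almost everywhere, and integrating against $\nu$ shows $\rho\gtrsim1$. Assumption \ref{A8} reads $\psi(F(j^{1/d})/\rho)\asymp1/s(j)$. By \eqref{eq:power},
\begin{equation}\label{eq:low}
\psi(\mu_j)\gtrsim\psi(F(j^{1/d}))\gtrsim\rho^a/s(j),
\end{equation}
which proves the first half of \eqref{eq:spec}.

For $f\in E_j$, Assumption \ref{A1} gives $\|f\|_\infty^2\lesssim\|f\|_{\psi^{1+\eta}}^2\le\psi(\mu_j)^{-1-\eta}\|f\|_2^2$. Hence
\begin{equation}\label{eq:up}
s(j)\lesssim\psi(\mu_j)^{-1-\eta}.
\end{equation}
Together, \eqref{eq:low} and \eqref{eq:up} yield $\rho^a\lesssim s(j)\psi(\mu_j)\lesssim s(j)^\eta$, that is, $j\gtrsim s(j)^{1-\eta/a}$. As $\eta$ is arbitrary, the choice $j=\lceil s^{-1}(y)\rceil$ proves the second half.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:det}]
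Write $f^*=\sum_ja_je_j$. Assumption \ref{A2} gives $\phi(\mu)\le(1+\mu/\lambda)\phi(\lambda)$ for all $\mu>0$, so
\[
\|f^*-f_\lambda\|_2^2=\sum_j\frac{a_j^2}{(1+\mu_j/\lambda)^2}\le\phi(\lambda)\|f^*\|_\phi^2 .
\]
Fix the sample and let $u=f_{D,\lambda}-f_\lambda$. The first-order conditions for the two minimizers, in the direction $u$, are
\[
\E_D[(Y-f_\lambda-u)u]=\lambda\langle f_\lambda+u,u\rangle_K,\qquad
\E[(Y-f_\lambda)u]=\lambda\langle f_\lambda,u\rangle_K .
\]
Subtract them and add $\E u^2$. Since $u(x)=\langle k_x,u\rangle_H$ and $u(x)^2=\langle k_x\otimes k_x,u\otimes u\rangle$,
\begin{equation}\label{eq:energy}
\|u\|_H^2=(\E_D-\E)\big[(Y-f_\lambda)u-u^2\big]\le\tfrac12\sqrt{\phi(\lambda)}\,\|u\|_H+\tfrac12\|u\|_H^2 .
\end{equation}
Thus $\|u\|_2\le\|u\|_H\le\sqrt{\phi(\lambda)}$, and the triangle inequality finishes the proof.
\end{proof}

For the exponential tail we use Bernstein's inequality for vectors \cite{PS}, in the form of \cite[Theorem 26]{FS}. Suppose $W$ takes values in a separable Hilbert space and $\E\|W\|^p\le\frac12p!\,vB^{p-2}$ for all integers $p\ge2$. Then for $t\ge1$, with probability at least $1-2e^{-t}$,
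\begin{equation}\label{eq:bern}
\|\E_DW-\E W\|^2\le\frac{32t^2}{n}\Big(v+\frac{B^2}{n}\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\lambda=\lambda_n$, $q=\psi(\lambda)$ and $\eta=\min(\epsilon/4,\epsilon_0)$, and let $n$ be large. For every $\mu>0$ we have $(q/\psi(\mu))^{1+\eta}\lesssim1+\lambda/\mu$. This is trivial for $\mu\ge\lambda$, and follows from \eqref{eq:star} for $\mu<\lambda$. By Assumption \ref{A1},
\[
\|f\|_\infty^2\lesssim\|f\|_{\psi^{1+\eta}}^2\lesssim q^{-1-\eta}\|f\|_H^2\qquad(f\in H).
\]
Applying this to a countable dense subset of $H$ shows that $\|k_X\|_H^2\le N:=Cq^{-1-\eta}$ almost surely.

We have $\E(Y-f_\lambda)^2\le\sigma^2+\|f^*\|_2^2$, and $\phi(\lambda)\lesssim q$ by Assumption \ref{A2}. Therefore
\[
\E\|W\|^2\lesssim\frac N{\phi(\lambda)}+N^2\lesssim v:=\frac{q^{-1-2\eta}}{\phi(\lambda)} .
\]
On the other hand, \eqref{eq:balance} and Lemma \ref{lem:spec} give
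\[
n\phi(\lambda)\asymp s^{-1}(q^{-1-\epsilon})\gtrsim q^{-1-3\eta}.
\]
Hence $\E\|\E_DW-\E W\|^2\lesssim v/n\lesssim q^\eta$, which decays like a power of $n$ by \eqref{eq:balance}. Chebyshev's inequality and Lemma \ref{lem:det} prove the first assertion.

Now let $f^*$ be bounded. Since $\|f_\lambda\|_H^2=\langle f^*,f_\lambda\rangle_2\le\|f^*\|_2^2$, we have $|f^*(X)-f_\lambda(X)|\lesssim\sqrt N$ almost surely. Write
\[
\|W\|\le|\zeta|\sqrt{N/\phi(\lambda)}+U,\qquad U=|f^*(X)-f_\lambda(X)|\sqrt{N/\phi(\lambda)}+N .
\]
Then $\E U^2\lesssim v$ and $U\lesssim B:=N/\sqrt{\phi(\lambda)}$. Assumption \ref{A5} and $(x+y)^p\le2^{p-1}(x^p+y^p)$ give
\[
\E\|W\|^p\le\tfrac12p!\,(Cv)(CB)^{p-2}\qquad(p\ge2).
\]
Also $B^2/n\lesssim N^2\lesssim v$. By \eqref{eq:bern}, $\|\E_DW-\E W\|^2\lesssim t^2q^\eta$ with probability at least $1-2e^{-t}$. For $t=n^c$ with $c$ small, this bound tends to $0$, and Lemma \ref{lem:det} applies.
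\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $\lambda=\lambda_{n,0}$, so that $m\asymp n\phi(\lambda)$ and $s(m)\asymp1/\psi(\lambda)$. Lemma \ref{lem:spec} gives $\psi(\mu_m)\gtrsim\psi(\lambda)$. By \eqref{eq:power}, $\mu_m\gtrsim\lambda$ and $\phi(\mu_m)\gtrsim\phi(\lambda)$. Let $r^2=c_0\phi(\lambda)$ and
\[
f_\omega=\frac r{\sqrt m}\sum_{j=1}^m\omega_je_j,\qquad\omega\in\{-1,1\}^m .
\]
Then $\|f_\omega\|_2=r$, and
\[
\|f_\omega\|_\phi^2\le\frac{r^2}{\phi(\mu_m)}\lesssim c_0,\qquad
\|f_\omega\|_\infty^2\lesssim s(m)r^2\asymp c_0\frac{\phi(\lambda)}{\psi(\lambda)}\lesssim c_0,\qquad
nr^2\lesssim c_0m .
\]
Let $\sigma_0=\min(\sigma,L)$. Fix $c_0>0$ so small that $\|f_\omega\|_\phi\le B_\phi$, $\|f_\omega\|_\infty\le\min(B_\infty,\sigma_0)$ and $2nr^2/\sigma_0^2\le m/8$.

Let $P_\omega$ be the law with marginal $\nu$, regression function $f_\omega$ and independent $\mathcal N(0,\sigma_0^2)$ noise. It satisfies Assumption \ref{A5}. Let $P_0$ be the corresponding law with regression function $0$. Using $e^x\le1+2x$ on $[0,1]$,
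\begin{equation}\label{eq:chi}
\int\Big(\frac{dP_\omega^n}{dP_0^n}\Big)^2dP_0^n=\Big(\int e^{f_\omega^2/\sigma_0^2}\,d\nu\Big)^n\le\Big(1+\frac{2r^2}{\sigma_0^2}\Big)^n\le e^{m/8}.
\end{equation}

Let $A_\omega=\{D:\|f_D-f_\omega\|_2<r/2\}$. On this event,
$2\langle f_D,f_\omega\rangle_2>\|f_D\|_2^2+\frac34r^2\ge\sqrt3\,r\|f_D\|_2$. So $f_D\ne0$ and
\[
\sum_{j=1}^m\omega_j\frac{\langle f_D,e_j\rangle_2}{\|f_D\|_2}>\frac{\sqrt{3m}}2 .
\]
Hoeffding's inequality states that $\Pr(\sum_j\omega_ja_j>t)\le e^{-t^2/2}$ for independent uniform signs, $t>0$ and $\sum_ja_j^2\le1$. Hence each $D$ lies in at most a fraction $e^{-3m/8}$ of the events $A_\omega$. Integrating over $D$ shows that $P_0^n(A_\omega)\le e^{-3m/8}$ for some $\omega$. For this $\omega$, Cauchy--Schwarz and \eqref{eq:chi} give
\[
P_\omega^n(A_\omega)\le\big(e^{m/8}e^{-3m/8}\big)^{1/2}=e^{-m/8}.\qedhere
\]
\end{proof}

\section{Auxiliary Results}\label{app:aux}

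The proofs above are complete without this appendix. We first recover two features of \cite{TS} that are not part of its theorem statements, using the notation of Appendix \ref{app:upper}.

\begin{remark}[Range of confidence levels]\label{rem:range}
The proof in \cite{TS} requires $\log(1/\delta)\lesssim nq^{1+\epsilon}$. For bounded $f^*$, this whole range follows from the identity in \eqref{eq:energy} and Bousquet's inequality \cite{Bousquet}. Let $S=\sup_h(\E_D-\E)h$ over a countable class with $h-\E h\le1$ and $\operatorname{Var}h\le N$. The inequality states that, with probability at least $1-e^{-t}$,
\[
S\le\E S+\sqrt{2t(N+2\E S)/n}+t/(3n).
\]
Take $h=-f^2$, with $f$ in a countable dense subset of the unit ball of $H$. Then $\E S\le N/\sqrt n\to0$, so the bound is at most $\frac12$ for $1\le t\le cnq^{1+\eta}$. Estimating the linear term in \eqref{eq:energy} by \eqref{eq:bern} gives an error $\lesssim t\sqrt{\phi(\lambda)}$ with probability at least $1-3e^{-t}$.
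\end{remark}

\begin{remark}[Dropping the Fourier assumptions]
If $s(t)/t$ is nondecreasing, the first assertion of Theorem \ref{thm:upper} holds without Assumptions \ref{A6}--\ref{A8}. Take $0<\eta<\min(\epsilon,\epsilon_0)$ and $J=m_\eta(\lambda)$. For $j>J$, \eqref{eq:star} and \eqref{eq:up} give
\[
\frac{\mu_j}{\mu_j+\lambda}\lesssim\big(\psi(\mu_j)/q\big)^{1+\epsilon_0}\lesssim(J/j)^{(1+\epsilon_0)/(1+\eta)} .
\]
So $\E\|k_X\|_H^2=\sum_j\mu_j/(\mu_j+\lambda)\lesssim J$, and $\E\|W\|^2\lesssim J/\phi(\lambda)+N+NJ\lesssim Jq^{-\eta}/\phi(\lambda)$. Since $n\phi(\lambda)\gtrsim Jq^{-(\epsilon-\eta)/b}$ by \eqref{eq:power}, Chebyshev's inequality applies once $\eta$ is small.
\end{remark}

It remains to justify the two claims made about \eqref{eq:star}.

\begin{lemma}\label{lem:auto}
If $\beta_F<-d$, then Assumptions \ref{A1}--\ref{A8} imply \eqref{eq:star}.
\end{lemma}
\begin{proof}
We have $F(uv)\lesssim v^{-d-c}F(u)$ for $u,v\ge1$. By \eqref{eq:power}, $G(y)=yF(y^{1/d})s(y)^{\epsilon_0}$ is nonincreasing up to a constant when $\epsilon_0=c/(bd)$. For small $t$, put $y=s^{-1}(1/\psi(t))$, which is nonincreasing in $t$. Assumption \ref{A8} gives $t\asymp yF(y^{1/d})/s(y)$, so $t/\psi(t)^{1+\epsilon_0}\asymp G(y)$.
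\end{proof}

\begin{lemma}\label{lem:counter}
There is a problem satisfying Assumptions \ref{A1}--\ref{A8} such that, for every $\epsilon\in(0,1/5]$ and every choice of $\lambda_n>0$, the ratio $\|f_{D,\lambda_n}-f^*\|_2/\sqrt{\phi(\lambda_{n,\epsilon})}$ tends to infinity in probability along a subsequence.
\end{lemma}
\begin{proof}
Let $\nu$ be uniform on $[0,1]$, and let $s(t)=t$ and $\zeta=0$. Put $r_1=\frac12$, $t_k=\exp(-r_k^{-0.74})$ and $r_{k+1}=\exp(-1/t_k)$. Define
\begin{gather*}
g(t)=t^{3/4}+\sum_kr_k^{3/4}\min\{1,(t/t_k)^{3/4}\},\\
\psi(t)=\frac t{g(t)},\qquad\phi(t)=\frac t{g(t)^{4/5}},\qquad F(\xi)=\psi^{-1}\Big(\frac1{1+|\xi|}\Big).
\end{gather*}

\emph{The assumptions hold.} The function $g$ is concave and increasing, $g(0+)=0$, and $g(t)/t^{3/4}$ is nonincreasing. This gives Assumption \ref{A2} and the first two embeddings in Assumption \ref{A1}. Assumptions \ref{A5}, \ref{A6} and \ref{A8} are immediate. For $\xi\ge0$,
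\begin{equation}\label{eq:Fmono}
(1+\xi)F(\xi)=g(F(\xi))\ \text{is nonincreasing},\qquad(1+\xi)^4F(\xi)\ \text{is nondecreasing}.
\end{equation}
Moreover $\int F\le2\int_0^{F(0)}g(t)\,dt/t\lesssim1+\sum_kr_k^{0.01}<\infty$. By \eqref{eq:Fmono}, $|F'|\le4F$, so $F,F'\in L^2(\R)$ and $\kappa\in L^1(\R)$. Thus Assumption \ref{A7} holds.

Let $f\in E_j$ with $\|f\|_2=1$. Write $f=T_\nu h$ with $h\in E_j$, and extend $h$ by zero. Then $f$ extends to the function on $\R$ with Fourier transform $F\hat h$, where $\int F|\hat h|^2\le1/\mu_j$ and $\int|\hat h|^2\le1/\mu_j^2$. Split this extension as $f_0+f_1$, with frequencies below and above $R\ge1$. By \eqref{eq:Fmono},
\[
\|f_1\|_{L^2(\R)}^2+R^{-4}\|f_0''\|_{L^2(\R)}^2\lesssim\frac{F(R)}{\mu_j},\qquad\|f_1\|_\infty^2\lesssim\frac{RF(R)^2}{\mu_j^2}.
\]
First take $R=j$, so that $F(R)\lesssim\mu_j$ by the first claim of Lemma \ref{lem:spec}. Sobolev's inequality on intervals of length $1/j$ gives $\|f_0\|_\infty^2\lesssim j\|f_0\|_2^2+j^{-3}\|f_0''\|_2^2\lesssim j$ on $[0,1]$. Hence $\|f\|_\infty^2\lesssim j$. Since $\int\sum_{i\le j}e_i^2\,d\nu=j$, Assumption \ref{A4} follows.

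Next take $j\ge3$ and $R=\lfloor j/3\rfloor$. Choose $f$ orthogonal to the $2R$-dimensional space of functions that are affine on each of $R$ equal subintervals. Piecewise linear approximation of $f_0$ gives $1\lesssim F(R)/\mu_j$. So $\mu_j\asymp F(j)$ and $\psi(\mu_j)\asymp1/j$. Summing over dyadic blocks shows that $\sum_j\psi(\mu_j)^{1+\eta}e_j^2$ converges uniformly, which completes Assumption \ref{A1}.

Finally, choose distinct $j_k$ with $\mu_{j_k}\asymp r_k^{0.9}$, and set $f^*=\sum_kk^{-1}\phi(\mu_{j_k})^{1/2}e_{j_k}\in\HH^\phi$.

\emph{The rate fails.} Write $r=r_k$ and $j=j_k$, and let $k\to\infty$. On $[r,1]$ we have $t^{3/4}\le g(t)\lesssim t^{3/4}\log(1/r)$, so $\psi(t)=t^{1/4}r^{o(1)}$ and $\phi(t)=t^{2/5}r^{o(1)}$ there. Take
\[
n=\lceil\psi(r)^{-1-\epsilon}/\phi(r)\rceil=r^{-0.65-\epsilon/4+o(1)} .
\]
Then $\lambda_{n,\epsilon}\asymp r$, and
\begin{equation}\label{eq:exps}
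\sqrt{\phi(\lambda_{n,\epsilon})}=r^{0.2+o(1)},\qquad\langle f^*,e_j\rangle_2=r^{0.18+o(1)} .
\end{equation}

The Gram matrix $\mathbf K=(K(X_i,X_l))_{i,l}$ dominates the contribution of the frequencies $|\xi|>n^5$. If $1+|\xi|\le t_k^{-1/4}$, then $F(\xi)\ge t_k$, and so $F(\xi)\ge r^{3/4}/(1+|\xi|)$ by \eqref{eq:Fmono}. The diagonal entries of that contribution are therefore $\gtrsim r^{3/4}\log(1/t_k)=r^{0.01}$. With probability at least $1-1/n$, the sample points are $n^{-3}$-separated. The second mean value theorem then bounds its off-diagonal entries by $CF(n^5)n^3\lesssim n^{-2}$. By diagonal dominance, $\lambda_{\min}(\mathbf K)\gtrsim r^{0.01}$.

Let $\mathbf e=(e_j(X_i))_i$ and $\mathbf y=(Y_i)_i$, so that $\E\,|\mathbf e||\mathbf y|\lesssim n$. By Markov's inequality, with probability tending to one, every $\lambda>0$ satisfies
\[
|\langle f_{D,\lambda},e_j\rangle_2|=\mu_j\,|\mathbf e^\top(\mathbf K+n\lambda)^{-1}\mathbf y|\lesssim r^{0.89}\,n\log(1/r)\le r^{0.19+o(1)} .
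\]
By \eqref{eq:exps}, the error is then at least $r^{0.18+o(1)}$, while the claimed rate is $r^{0.2+o(1)}$.
\end{proof}

\end{document}
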